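# Optimal Sizes of Bayesian Coresets for Nonparametric Regression and Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces $N$ observations by a weighted subset of $M$ of them, on which any inference algorithm can then be run. In parametric models $M$ can be polylogarithmic in $N$. We determine how $M$ must grow when the unknown is a function. For bounded or log-concave priors on functions of smoothness $\alpha>d/2$ in $d$ dimensions, and labels drawn from the model, $M=\tilde O(N^{d/(2\alpha)})$ points suffice for the KL divergence to the full posterior to vanish in both directions. The coreset is computed in nearly linear time, without posterior inference. For Gaussian process regression and classification with a Matérn-$\nu$ kernel we prove a matching lower bound, so the optimal size is $N^{\min\{1,d/(2\nu)\}}$ up to logarithmic factors. For logistic classification with $\nu>d/2$, the standard approach of subsampling uniformly and then optimizing the weights needs polynomially more points.

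## 1 Introduction

Bayesian inference on a large dataset is expensive because every evaluation of the likelihood touches all $N$ observations. Bayesian coresets [Huggins et al., 2016; Campbell & Broderick, 2019] reduce this cost by keeping $M\ll N$ observations and raising their likelihoods to non-negative powers. The prior and the form of the likelihood are unchanged, so existing inference algorithms still apply.

The required size is fairly well understood in finite-dimensional models. There, a uniform subsample of polylogarithmic size is enough once its weights are optimized [Naik et al., 2022; Chen et al., 2022; Campbell, 2024]. However, the size must grow with the dimension even in a Gaussian location model [Manousakas et al., 2020], and Winter et al. [2023] list exploiting structure in high-dimensional problems among the open problems of the area. In a nonparametric model the dimension is infinite, and the posterior resolves finer detail as data accumulate. We know of no earlier result that gives the size of an accurate coreset in this setting, even for Gaussian process (GP) classification.

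We answer this question for regression and classification with smooth latent functions. For Matérn priors, reweighting actual observations turns out to be as efficient, up to logarithms, as any approximation based on $M$ function values. This includes approximations that freely choose synthetic inputs and synthetic labels.

The proof rests on two observations. First, when the labels come from the model, the true function is distributed as a posterior sample. It is then enough to control the coreset log likelihood at the true function, where the score has mean zero. Second, a heavily weighted single observation amplifies its own noise, whereas a group of neighbouring observations averages its noise out. We therefore select groups first, then subgroups of the selected groups, and continue through rapidly shrinking scales.

**Main results.** We prove that, with high probability,

$$\mathrm{KL}(\pi\|\pi_w)+\mathrm{KL}(\pi_w\|\pi)\le \tilde O\big(NM^{-2\alpha/d}\big)$$

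whenever the right side is at most one. Here $\pi$ is the posterior, $\pi_w$ is the coreset posterior, and $\tilde O$ hides powers of $\log N$. Theorem 1 treats labels drawn from the model. Theorem 2 treats bounded priors with a fixed true function and, at a slower rate, with arbitrary labels. Theorem 3 is the matching lower bound, and Theorem 4 shows that uniform subsampling cannot attain it.

## 2 Background and notation

### 2.1 Bayesian coresets

We observe inputs $x_1,\dots,x_N\in[0,1)^p$ and labels $y_1,\dots,y_N$. The model draws a continuous function $f$ on $[0,1]^p$ from a prior $\pi_0$. Given $f$, the labels are independent and $y_i$ has density $e^{-\ell(y_i,f(x_i))}$. For weights $w\in[0,\infty)^N$, define

$$\pi_w(df)=\frac1{Z_w}\exp\Big(-\sum_i w_i\,\ell(y_i,f(x_i))\Big)\pi_0(df).$$

Unit weights give the posterior $\pi$ and the marginal likelihood $Z$. A *coreset of size $M$* is a vector $w$ with at most $M$ non-zero entries. We write

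$$U(f)=\sum_i(w_i-1)\,\ell(y_i,f(x_i)),\qquad \mathcal D(w)=\mathrm{KL}(\pi\|\pi_w)+\mathrm{KL}(\pi_w\|\pi).$$

### 2.2 Assumptions

Let $r=\lceil\alpha\rceil-1$. The Hölder norm $\|f\|_\alpha$ is the sum of the supremum norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder constants of those of order $r$. Let $\mathcal H_R=\{f:\|f\|_\alpha\le R\}$.

**(A1) Inputs.** Every dyadic cube of side $s$ has at most $C_0(s/s')^d$ dyadic subcubes of side $s'\le s$ that contain an input.

This holds for every dataset with $d=p$ and $C_0=1$. It also holds for inputs on a compact $d$-dimensional $C^1$ submanifold.

**(A2) Likelihood.** We have $\ell\ge0$ and
$$\ell(y,t)=\ell_0(y)+\langle T(y),g(t)\rangle,$$
where $T(y)\in\mathbb R^K$, $T_1\equiv1$ and $|\ell_0|\le C|T|^C$. The function $g$ is smooth, and it and each of its derivatives grow at most polynomially. When $y$ is drawn with latent value $t$, the variable $|T(y)|$ has sub-Gaussian norm at most $C(1+|t|)^C$.

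Gaussian, logistic and probit likelihoods satisfy (A2) with $T(y)=(1,y)$, and all three have $\ell$ convex in $t$. Write $\ell'=\partial_t\ell$. Differentiating the identity $\mathbb E_t\exp\langle T(y),g(t)-g(t')\rangle=1$ at $t'=t$ gives $\mathbb E_t\,\ell'(y,t)=0$.

**(A3) Prior.** For some $B\ge1$, one of the following holds.

- *Bounded case:* $\pi_0(\mathcal H_B)=1$.
- *Log-concave case:* $\pi_0$ is log-concave, $\int\|f\|_\alpha\,d\pi_0\le B$, and $\ell(y,\cdot)$ is convex.

Every Gaussian prior is log-concave. Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,d,p,C_0$ and the likelihood. In Theorem 1 they can be chosen uniformly for $\alpha$ in a compact subset of $(d/2,\infty)$.

### 2.3 Unbiased Carathéodory rounding

We use the following standard randomized form of Carathéodory's theorem [cf. Deville & Tillé, 2004].

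**Lemma 1.** *Let $v_1,\dots,v_n\in\mathbb R^q$ have positive first coordinates. In $O(nq^3)$ operations one can draw $\lambda\in[0,\infty)^n$ with at most $q$ non-zero entries, such that $\sum_a\lambda_av_a=\sum_av_a$ and $\mathbb E\lambda_a=1$ for all $a$.*

*Proof.* Start from $\lambda=\mathbf 1$. While more than $q$ entries are positive, find $z\ne0$, supported on $q+1$ of them, with $\sum_az_av_a=0$. The first coordinate forces $z$ to have entries of both signs, so $\{t:\lambda+tz\ge0\}$ is a bounded interval around zero. Move to one of its endpoints, with probabilities that give the step mean zero. Each step removes at least one positive entry. ∎

## 3 Upper bounds on the KL divergence

### 3.1 Bounds for given weights

For a set of functions $S$, let $I(S)=\int_SU^2(1+e^{-U})\,d\pi$. Write $I$ for the integral over all functions.

**Lemma 2.**

1. *If $I\le1/4$, then $\mathcal D(w)\le3I$ and $|\log(Z_w/Z)|\le2\sqrt I$.*
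2. *Let $N\ge8$, $A\ge1$ and $0<\sigma\le1/\log N$. If $\int_Se^{|U|/\sigma}d\pi\le N^A$, then $\int_Se^{2|U|}d\pi\le e^{2A}$ and $I(S)\le C_A\sigma^2\log^2N$.*

The proof is in Appendix A. It remains to find sparse weights for which $U$ has an exponential moment at a small scale $\sigma$.

### 3.2 Constructing the coreset

Assume $\alpha>d/2$. Set $n_0=0$ and $n_{j+1}=\lfloor(2\alpha/d)n_j\rfloor+1$. Let $J$ be the first index with $2^{-\alpha n_J}\le N^{-1/2}$. The $n_j$ grow geometrically, so $J=O(\log\log N)$.

**Groups.** Fix an integer $1\le m\le N$. Let $s_0$ be the largest power of $1/2$ not exceeding $m^{-1/d}$, and put $s_j=2^{-n_j}s_0$.

- At level $0$, partition the observations by dyadic cubes of side $s_0$. Split each part into as few groups as possible of size at most $\lceil N/m\rceil$. These groups are the *roots*, and there are at most $(C_02^d+1)m$ of them.
- At level $1\le j\le J$, the groups are the non-empty intersections of roots with dyadic cubes of side $s_j$.
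- At level $J+1$, the groups are single observations.

The groups form a forest that depends only on the inputs. Let $G_j(i)$ be the level-$j$ group containing $i$.

**Features.** Let $k=\lceil2\alpha\rceil$, and define

$$\omega_i=\sum_{j=0}^J\frac{s_j^\alpha}{\sqrt{|G_{j+1}(i)|}},\qquad \Phi_i=\Big(\big(T_a(y_i)\,x_i^{\kappa}\big)_{a\le K,\ |\kappa|<k},\ \ell_0(y_i),\ \omega_i\Big)\in\mathbb R^q .$$

Here $\kappa$ ranges over multi-indices. The dimension $q$ is a constant, and the first coordinate of $\Phi_i$ is $1$.

**Algorithm 1.** Start with $w^0=\mathbf 1$. For $j=0,\dots,J$, do the following for each level-$j$ group of positive weight, using fresh randomness.

1. Apply Lemma 1 to the vectors $v_H=\sum_{i\in H}\Phi_i$, where $H$ ranges over the children of the group.
2. Set $w_i^{j+1}=\lambda_Hw_i^j$ for $i\in H$.

Zero weights stay zero. Return $w=w^{J+1}$.

Each root keeps at most $q^{J+1}\le(\log N)^C$ observations. Given a budget $M$, we therefore take $m=\lfloor M/((C_02^d+1)q^{J+1})\rfloor$. The output is then a coreset of size $M$, and

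$$\tau:=Ns_0^{2\alpha}\le C(\log N)^C\,NM^{-2\alpha/d}.\tag{1}$$

Let $\Delta^j=w^{j+1}-w^j$. The construction has three properties.

- **(P1)** The vector $\Delta^j$ is constant on each level-$(j+1)$ group.
- **(P2)** Every level-$j$ group $H$ satisfies $\sum_{i\in H}\Delta_i^j\Phi_i=0$. Hence $\sum_{i\in G}w_i^j\Phi_i=\sum_{i\in G}\Phi_i$ for every root $G$ and every $j$.
- **(P3)** Given the data, $\mathbb Ew=\mathbf 1$, and the weights in different roots are independent.

### 3.3 The error at a fixed function

Let $U_G(f)$ be the part of $U(f)$ contributed by the root $G$. For $j\le J$, let $P_i^j$ be the degree-$r$ Taylor polynomial of $f$ at the centre of the dyadic cube of side $s_j$ containing $x_i$. Put $e_i^j=(f-P_i^j)(x_i)$. If $f\in\mathcal H_R$, then $|e_i^j|\le CRs_j^\alpha$.

**Lemma 3.** *Let $G$ be a root. The following hold for every outcome of the algorithm.*

1. *If $f\in\mathcal H_R$ with $R\ge1$, then*
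$$|U_G(f)|\le\sum_{j=0}^J\Big|\sum_{i\in G}\Delta_i^j\,\ell'(y_i,f(x_i))\,e_i^j\Big|+C(J+1)R^C|G|\,s_0^{2\alpha}\max_i|T(y_i)|.$$
2. *If numbers $b_i$ satisfy $|\sum_{i\in H}b_i|\le\zeta s_j^\alpha\sqrt{|H|}$ for every level-$(j+1)$ group $H\subset G$, then*
$$\Big|\sum_{i\in G}\Delta_i^jb_i\Big|\le C(J+1)\,\zeta s_0^\alpha\sqrt{|G|}.$$

*Proof.* Expanding $\ell(y_i,\cdot)$ around $f(x_i)$ gives

$$\ell(y_i,f(x_i))=\ell(y_i,P_i^j(x_i))+\ell'(y_i,f(x_i))e_i^j+O\big(R^C|T(y_i)|s_j^{2\alpha}\big).$$

On a level-$j$ group, $P_i^j$ is a single polynomial $P$. The derivatives of $g\circ P$ of order $k$ are bounded by $CR^C$. On the corresponding cube, $g\circ P$ is therefore within $CR^Cs_j^{k}\le CR^Cs_j^{2\alpha}$ of a polynomial of degree less than $k$.

Up to an error of the size displayed above, $\ell(y_i,P(x_i))$ is thus a linear function of $\Phi_i$ on this group. By (P2), that linear function sums to zero against $\Delta^j$. Property (P2) also gives $\sum_{i\in G}|\Delta_i^j|\le2|G|$. Summing over $j$ proves the first claim.

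For the second claim, we first bound $\sum_{i\in G}\omega_i$. If $j<J$, then by (A1) the root has at most $C_02^{dn_{j+1}}\le C2^{2\alpha n_j}$ groups $H$ at level $j+1$. Cauchy–Schwarz gives

$$s_j^\alpha\sum_H\sqrt{|H|}\le Cs_0^\alpha\sqrt{|G|}.$$

For $j=J$ the left side is $s_J^\alpha|G|\le s_0^\alpha\sqrt{|G|}$. Hence $\sum_{i\in G}\omega_i\le C(J+1)s_0^\alpha\sqrt{|G|}$. Finally, (P1) and (P2) give

$$\Big|\sum_{i\in G}\Delta_i^jb_i\Big|\le\zeta\sum_{i\in G}\frac{|\Delta_i^j|\,s_j^\alpha}{\sqrt{|G_{j+1}(i)|}}\le\zeta\sum_{i\in G}(w_i^j+w_i^{j+1})\,\omega_i=2\zeta\sum_{i\in G}\omega_i .\qquad∎$$

### 3.4 Averaging over the labels

**Lemma 4.** *Suppose $\tau\le1$ and $N\ge C$. Fix $f\in\mathcal H_R$ with $R\ge1$, and draw the labels from $f$. For $\sigma=CR^C(J+1)^2\sqrt\tau$,*
$$\mathbb E_{y,w}\,e^{|U(f)|/\sigma}\le N^2 .$$

*Proof.* Let $\zeta$ be the largest of the variables $|T(y_i)|$ and

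$$\frac1{s_j^\alpha\sqrt{|H|}}\Big|\sum_{i\in H}\ell'(y_i,f(x_i))e_i^j\Big|,$$

where $0\le j\le J$ and $H$ ranges over level-$(j+1)$ groups. The scores are independent, centred and sub-Gaussian, and the $e_i^j$ are fixed. Each of these at most $(J+2)N$ variables therefore has sub-Gaussian norm at most $\Lambda=CR^C$. It follows that $\mathbb Ee^{\zeta^2/\Lambda^2}\le2(J+2)N$.

Since $|G|s_0^{2\alpha}\le1$, Lemma 3 gives $|U_G(f)|\le CR^C(J+1)^2\zeta s_0^\alpha\sqrt{|G|}$. Given the labels, the $U_G(f)$ are independent and centred by (P3). Hoeffding's lemma yields

$$\mathbb E_w\,e^{|U(f)|/\sigma}\le2\exp\big(CR^C(J+1)^4\tau\zeta^2/\sigma^2\big)\le2e^{\zeta^2/\Lambda^2}$$

once the constant in $\sigma$ is large enough. Take the expectation over the labels. ∎

### 3.5 Bounds in terms of $N$ and $M$

**Theorem 1.** *Assume (A1)–(A3) with $\alpha>d/2$. There is a constant $C$ with the following property. Let $N\ge C$ and $M\le N$, and suppose that*
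$$\varepsilon:=C(B\log N)^C\,NM^{-2\alpha/d}\le1 .$$
*Draw $f\sim\pi_0$ and draw the labels from $f$. With probability at least $1-C/N$, the size-$M$ coreset of Algorithm 1 satisfies*
$$\mathcal D(w)\le\varepsilon\qquad\text{and}\qquad|\log Z_w-\log Z|\le\sqrt\varepsilon .$$

*Proof in the bounded case.* The weights depend on $f$ only through the labels, so the conditional law of $f$ given $(y,w)$ is $\pi$. For any $R\ge1$, Lemma 4 then gives

$$\mathbb E\int_{\mathcal H_R}e^{|U|/\sigma}d\pi=\mathbb E\big[\mathbf 1_{\mathcal H_R}(f)\,e^{|U(f)|/\sigma}\big]\le N^2.\tag{2}$$

Take $R=B$. By Markov's inequality, the integral is at most $N^3$ with probability at least $1-1/N$. The result follows from Lemma 2 and (1). ∎

With an unbounded prior, we must also rule out that $\pi_w$ moves to rough functions that overfit the heavily weighted points. Appendix B does this in the log-concave case.

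For bounded priors, the labels need not come from the model.

**Theorem 2.** *Assume (A1), (A2) and the bounded case of (A3), with $\alpha>d/2$. Allow constants to depend on $B$. In each of the following cases, the conclusions of Theorem 1 hold whenever $N\ge C$, $M\le N$ and $\varepsilon\le1$.*

*(a) The labels are drawn from a fixed $f_0\in\mathcal H_B$ with $\pi_0(\|f-f_0\|_\infty^2\le M/N)\ge e^{-M}$. The KL divergence between the label distributions at $t,t'\in[-B,B]$ is at least $c(t-t')^2$. Here*
$$\varepsilon=C(\log N)^C\,NM^{-2\alpha/d}.$$

*(b) The labels are arbitrary, with $|T(y_i)|\le B$. Here*
$$\varepsilon=C(\log N)^C\,N^2M^{-1-2\alpha/d}.$$

The first condition in (a) is the usual prior mass condition for posterior contraction at rate $\sqrt{M/N}$. The proof is in Appendix C.

## 4 Lower bounds

An *$M$-point approximation* is a probability measure $Q$ whose density with respect to $\pi_0$ is a function of $f(z_1),\dots,f(z_M)$. The locations and the function may depend on the data in any way. This class contains all coreset posteriors, all pseudocoreset posteriors [Manousakas et al., 2020] and all variational inducing point approximations [Titsias, 2009].

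In Theorems 3 and 4, the inputs are i.i.d. uniform on $[0,1)^d$, the prior is a centred Matérn-$\nu$ GP with fixed hyperparameters, and the labels are drawn from the model. Constants may depend on the hyperparameters. All proofs for this section are in Appendix D.

### 4.1 Approximations based on $M$ points

**Theorem 3.** *Let $\nu>0$ and $M=o(N)$. Assume (A2), and suppose that $\mathbb E_t\,\ell'(y,t)^2$ is bounded away from zero on compact sets. For each $\delta>0$ there is $c_\delta>0$ such that, for large $N$ and with probability at least $1-\delta$, every $M$-point approximation satisfies*
$$\min\{\mathrm{KL}(\pi\|Q),\,\mathrm{KL}(Q\|\pi)\}\ge c_\delta\min\{1,NM^{-2\nu/d}\}.$$
*If $NM^{-2\nu/d}\to\infty$, then $\inf_Q\mathrm{TV}(\pi,Q)\to1$ in probability.*

The slower rate in Theorem 2(b) is also unavoidable.

**Proposition 1.** *For the logistic likelihood and $M\le N/C$, there are a prior supported on $\mathcal H_C$ and a dataset in $[0,1)^d$ for which every $M$-point approximation has KL divergence at least $c\min\{1,N^2M^{-1-2\alpha/d}\}$ in both directions.*

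### 4.2 Subsampling followed by optimization

**Theorem 4.** *Take the logistic likelihood and $\nu>d/2$. Let $S$ be a uniformly random set of $M\le N^a$ indices, independent of $f$ and the data, where*
$$a<a_*:=\frac d{2\nu}\cdot\frac{6\nu+d}{4\nu+2d}.$$
*Then the infimum of $\mathrm{TV}(\pi,\pi_w)$ over all $w\ge0$ supported on $S$ tends to $1$ in probability.*

For every $\nu>d/2$ we have $a_*>d/(2\nu)$. A uniform subsample has too few close neighbours to cancel the noise of its heavily weighted points, and no choice of weights repairs this.

## 5 Consequences of the theorems

### 5.1 Matérn priors

**Corollary 1.** *Consider a Matérn-$\nu$ prior, uniform inputs on $[0,1)^d$, a Gaussian, logistic or probit likelihood, and labels drawn from the model.*

1. *If $\nu>d/2$, Algorithm 1 with $M=\lceil N^{d/(2\nu)}(\log N)^C\rceil$ achieves $\mathcal D(w)\to0$ in probability.*
2. *If $M=o(N^{\min\{1,d/(2\nu)\}})$, every sequence of coresets of size $M$ has $\mathrm{TV}(\pi,\pi_w)\to1$ in probability.*

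*Proof.* Let $r=\lceil\nu\rceil-1$. The derivatives of order $r$ of a Matérn process have increments of variance $O(h^{2(\nu-r)}\log(e/h))$ at distance $h\le1$. By Gaussian chaining, their expected modulus of continuity is $O(h^{\nu-r}\log(e/h))$. Summing over dyadic $h$ gives, for small $\eta>0$,
$$\mathbb E\|f\|_{\nu-\eta}\le C\sum_{j\ge0}(j+1)2^{-j\eta}\le C\eta^{-2}.$$
Apply Theorem 1 with $\alpha=\nu-1/\log N$ and $B=C\log^2N$. Since $M^{-2\alpha/d}\le CM^{-2\nu/d}$, this proves the first claim. The second follows from Theorem 3. ∎

Accurate coresets of sublinear size therefore exist exactly when $\nu>d/2$.

**Table 1.** Coreset sizes for vanishing KL divergence, up to logarithms, for $\nu,\alpha>d/2$.

| Setting | Sufficient | Necessary |
|---|---|---|
| Matérn-$\nu$ prior, labels from the model | $N^{d/(2\nu)}$ | $N^{d/(2\nu)}$ |
| The same, logistic likelihood, uniform subsample | not determined | $N^{a_*-o(1)}$ |
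| Worst bounded prior, arbitrary labels | $N^{2d/(2\alpha+d)}$ | $N^{2d/(2\alpha+d)}$ |

### 5.2 Input dimension and choice of prior

The exponent of $N$ in Theorems 1 and 2 involves only the intrinsic dimension $d$. The ambient dimension $p$ affects the constants and the power of $\log N$. The algorithm uses nothing about the prior except $\alpha$, so the same procedure serves every prior satisfying (A3). For binary labels it does not use the link function either.

### 5.3 Computational cost

Each of the $J+2$ levels has at most $N$ groups, so Algorithm 1 takes $\tilde O(N)$ arithmetic operations. All later inference involves an $M$-point dataset. In GP regression, a weight $w_i$ divides the noise variance of observation $i$ by $w_i$. The coreset posterior and $Z_w$ then cost $O(M^3)$, and the total is $\tilde O(N+N^{3d/(2\nu)})$.

## 6 Related work

Early Bayesian coresets used importance sampling [Huggins et al., 2016] or sparse approximation in a Hilbert space [Campbell & Broderick, 2019]. Campbell & Beronov [2019] proposed minimizing the KL divergence directly. The closest theory is that of Campbell [2024]. He proves general upper and lower bounds on the divergence and, under hypotheses modelled on finite-dimensional asymptotics, obtains polylogarithmic sizes for subsampling followed by optimization. Theorems 3 and 4 show that neither that size nor the near-optimality of that method extends to Matérn models. Huggins et al. [2017] compress generalized linear models into polynomial statistics rather than weighted observations.

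For inducing variables and a Gaussian likelihood, Burt et al. [2019] bound the KL divergence by averaging over labels drawn from the model; see also Burt et al. [2020]. We use this technique in (2). Their rate for eigenfunction features is $N$ times the tail sum of the kernel eigenvalues, which is of order $NM^{-2\nu/d}$ for Matérn kernels. Coresets are a far more restricted family, since each retained observation has only one free parameter, its weight. The smoothness threshold $d/2$, and the approximate sufficiency of local averages, are familiar from asymptotic equivalence [Brown & Low, 1996; Brown & Zhang, 1998; Reiß, 2008].

Carathéodory reduction, including its application to groups of points for speed, appears in Litterer & Lyons [2012] and Maalouf et al. [2019]. Hayakawa et al. [2022] use it for kernel quadrature. The rate in Theorem 2(b) corresponds to classical stratified random quadrature [Haber, 1969]. The faster rate in Theorem 1 comes from rounding through nested groups while conserving $\omega$.

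## 7 Conclusion

For Matérn regression and classification, the smallest accurate Bayesian coreset has $N^{\min\{1,d/(2\nu)\}}$ points, up to logarithms. It can be found without posterior computation. Unlike in parametric models, the choice of points changes the polynomial rate.

Our logarithmic factors can be large, particularly when $\alpha$ is close to $d/2$ or $p$ is large. The guarantees for a fixed true function and for arbitrary labels are proved only for bounded priors. We also do not know the exact exponent for uniform subsampling.

## References

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

Brown, L. D. and Low, M. G. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 1996.

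Brown, L. D. and Zhang, C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 1998.

Burt, D. R., Rasmussen, C. E., and van der Wilk, M. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.

Burt, D. R., Rasmussen, C. E., and van der Wilk, M. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.

Campbell, T. General bounds on the quality of Bayesian coresets. *NeurIPS*, 2024.

Campbell, T. and Beronov, B. Sparse variational inference: Bayesian coresets from scratch. *NeurIPS*, 2019.

Campbell, T. and Broderick, T. Automated scalable Bayesian inference via Hilbert coresets. *JMLR*, 20, 2019.

Chen, N., Xu, Z., and Campbell, T. Bayesian inference via sparse Hamiltonian flows. *NeurIPS*, 2022.

Deville, J.-C. and Tillé, Y. Efficient balanced sampling: the cube method. *Biometrika*, 91, 2004.

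Haber, S. Stochastic quadrature formulas. *Mathematics of Computation*, 23, 1969.

Hayakawa, S., Oberhauser, H., and Lyons, T. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

Huggins, J. H., Campbell, T., and Broderick, T. Coresets for scalable Bayesian logistic regression. *NIPS*, 2016.

Huggins, J. H., Adams, R. P., and Broderick, T. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NIPS*, 2017.

Litterer, C. and Lyons, T. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22, 2012.

Maalouf, A., Jubran, I., and Feldman, D. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.

Manousakas, D., Xu, Z., Mascolo, C., and Campbell, T. Bayesian pseudocoresets. *NeurIPS*, 2020.

Naik, C., Rousseau, J., and Campbell, T. Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*, 2022.

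Reiß, M. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*, 36, 2008.

Titsias, M. K. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

Winter, S., Campbell, T., Lin, L., Srivastava, S., and Dunson, D. B. Machine learning and the future of Bayesian computation. arXiv:2304.11251, 2023.

## A Proof of Lemma 2

Let $\rho=Z_w/Z=\int e^{-U}d\pi$. We use the inequality $|1-e^{-U}|\le\frac12|U|(1+e^{-U})$. By Cauchy–Schwarz, $|\rho-1|\le\frac12\sqrt{I(1+\rho)}$. If $I\le1/4$, this forces $\rho\in[1/2,3/2]$ and $|\rho-1|\le\sqrt I$. Hence $|\log\rho|\le2\sqrt I$, and

$$\mathcal D(w)=\int U\,d\pi-\int U\,d\pi_w=\frac1\rho\int U\big[(\rho-1)+(1-e^{-U})\big]d\pi\le2\Big(I+\frac I2\Big).$$

For the second part, $2\sigma\le1$, so Hölder's inequality gives $\int_Se^{2|U|}d\pi\le N^{2A\sigma}\le e^{2A}$. Markov's inequality gives $\pi(S\cap\{|U|>\sigma(A\log N+z)\})\le e^{-z}$, and so $\int_SU^4d\pi\le C_A\sigma^4\log^4N$. Now apply Cauchy–Schwarz to $I(S)\le2\int_SU^2e^{|U|}d\pi$. ∎

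## B Proof of Theorem 1 for log-concave priors

We use two standard facts about log-concave measures [Borell, 1974].

- A seminorm with mean at most $B$ has exponential tails: $\pi_0(\|f\|_\alpha>uB)\le Ce^{-cu}$.
- Multiplying a log-concave measure by a log-concave function of finitely many coordinates preserves log-concavity.

Thus $\pi_w$ is log-concave. Since $\theta\mathcal H_u+(1-\theta)\mathcal H_{u'}\subset\mathcal H_{\theta u+(1-\theta)u'}$ for $\theta\in[0,1]$, the function

$$F(u)=\int_{\mathcal H_u}e^{-U}d\pi=\frac{Z_w}Z\,\pi_w(\mathcal H_u)$$

is log-concave in $u$.

Let $b>4$ be a constant, fixed below. Choose $R=C_bB\log N$ so that $\pi_0(\mathcal H_R^c)\le N^{-2b-1}$, and take $\sigma$ from Lemma 4 with radius $2R$. The hypotheses $\varepsilon\le1$ and $M\le N$ give $(B\log N)^C\le N^{2\alpha/d}$. By enlarging the constant in the theorem, we may therefore assume that $\sigma\log N$ is small and that each fixed power of $R$ appearing below is at most $N$.

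By (2), Markov's inequality and (A2), with probability at least $1-C/N$,

$$\int_{\mathcal H_{2R}}e^{|U|/\sigma}d\pi\le N^3,\qquad\pi(\mathcal H_R^c)\le N^{-2b},\qquad\max_i|T(y_i)|\le R^C .$$

We work on this event. The $\ell_0$ terms cancel by (P2), so $|U(f)|\le CN^2(1+\|f\|_\alpha)^C$. We bound $I$ on three regions.

**Small norms.** Lemma 2 gives $I(\mathcal H_{2R})\le C\sigma^2\log^2N\le1/8$ and $\int_{\mathcal H_{2R}}e^{2|U|}d\pi\le e^6$.

**Intermediate norms.** By Chebyshev's inequality, $\pi(\mathcal H_R\cap\{|U|\le1\})\ge3/4$. Hence $1/4\le F(R)\le e^3$. Cauchy–Schwarz gives $F(2R)-F(R)\le e^3N^{-b}$. Concavity of $\log F$ now implies

$$\log\frac{F(N^4)}{F(R)}\le\frac{N^4-R}{R}\,\log\frac{F(2R)}{F(R)}\le CN^{4-b}.$$

Therefore $F(N^4)-F(R)\le CN^{4-b}$. On $\mathcal H_{N^4}$ we have $U^2\le N^{C_1}$, where $C_1$ does not depend on $b$. Choosing $b$ large gives

$$I(\mathcal H_{N^4}\setminus\mathcal H_{2R})\le N^{C_1}\big(N^{-2b}+CN^{4-b}\big)\le N^{-2\alpha/d}.$$

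**Large norms.** Integrating the likelihood over $\mathcal H_R$ gives $Z\ge\frac12e^{-CNR^C}\ge\frac12e^{-N^2}$. Since $\ell\ge0$, both $\pi$ and $e^{-U}\pi$ have density at most $1/Z$ with respect to $\pi_0$. The tail bound and $B\le N$ give

$$I(\mathcal H_{N^4}^c)\le e^{N^2}N^Ce^{-cN^3}\le N^{-2\alpha/d}.$$

Adding the three bounds and using (1), we obtain $I\le\varepsilon/4$. Lemma 2 completes the proof. ∎

## C Proof of Theorem 2

In each case we show that $\mathbb E_w\int e^{|U|/\sigma}d\pi\le N^C$ for a suitable $\sigma$. Markov's inequality, Lemma 2 and (1) then give the result. Recall that $\tau\le1$, and that every root has $|G|\le2N/m$.

### C.1 Arbitrary labels

Here $\ell'$ is bounded and $\sum_{i\in G}|\Delta_i^j|\le2|G|$. Lemma 3(1) gives $|U_G(f)|\le C(J+1)|G|s_0^\alpha$ for all $f\in\mathcal H_B$. The squares of these bounds sum to at most $\sigma^2:=C(J+1)^2\tau N/m$. By (P3) and Hoeffding's lemma, $\mathbb E_we^{|U(f)|/\sigma}\le2\sqrt e$. Integrating over $\pi$ proves (b).

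### C.2 A fixed true function

Let $\xi_i=T(y_i)-\mathbb ET(y_i)$, and write $\|h\|_H^2=\sum_{i\in H}|h(x_i)|^2$ for a set of indices $H$. Put $E_G=\|f-f_0\|_G^2$ and $E=\sum_GE_G$, where the sum is over roots.

**A uniform bound on the noise.** Consider all non-empty intersections of a root with a dyadic cube, together with all singletons. Any two of these sets are nested or disjoint, so there are at most $2N$ of them. On each such set $H$, choose an orthonormal basis for the $\mathbb R^K$-valued polynomials of degree at most $r$. A union bound shows that, with probability at least $1-1/N$,

$$\Big|\sum_{i\in H}\langle\xi_i,P(x_i)\rangle\Big|\le C\sqrt{\log N}\,\|P\|_H\tag{3}$$

for all these sets and polynomials. We work on this event. In particular, $\max_i|T(y_i)|\le C\sqrt{\log N}$.

Let $H$ be a group at level $j\le J$, and let $h$ be $\mathbb R^K$-valued with $\|h\|_\alpha\le C$. Let $h_l$ be its piecewise Taylor approximation on dyadic cubes of side $2^{-l}s_j$. The difference $h_l-h_{l-1}$ is $O(2^{-l\alpha}s_j^\alpha)$, and it is polynomial on each of at most $C_02^{ld}$ pieces of $H$. Apply (3) to $h_0$ and to each piece, then use Cauchy–Schwarz. The series $\sum_l2^{l(d/2-\alpha)}$ converges, so

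$$\Big|\sum_{i\in H}\langle\xi_i,h(x_i)\rangle\Big|\le C\sqrt{\log N}\,\big(\|h\|_H+s_j^\alpha\sqrt{|H|}\big).\tag{4}$$

**The rounding error.** Fix $f\in\mathcal H_B$. The score is centred at $f_0$, so

$$\ell'(y_i,f(x_i))=\langle\xi_i,g'(f(x_i))\rangle+\mu_i,\qquad|\mu_i|\le C|f(x_i)-f_0(x_i)|.$$

By (4), or by (3) for singletons, the numbers $b_i=\langle\xi_i,g'(f(x_i))\rangle e_i^j$ satisfy the hypothesis of Lemma 3(2) with $\zeta=C\sqrt{\log N}$.

To handle $\mu_i$, let $P$ be the degree-$r$ Taylor polynomial of $f-f_0$ on the cube of a root $G$. Its square has degree $2r<k$, so (P2) gives $\sum_{i\in G}w_i^jP(x_i)^2=\|P\|_G^2$. Since $|G|s_0^{2\alpha}\le1$, it follows that $\sum_{i\in G}w_i^j\mu_i^2\le C(1+E_G)$ for every $j$. Cauchy–Schwarz then gives

$$\sum_{i\in G}|\Delta_i^j\mu_ie_i^j|\le Cs_0^\alpha\sqrt{|G|(1+E_G)}.$$

Combining these estimates in Lemma 3, we get $|U_G(f)|^2\le(\log N)^C(\tau/m)(1+E_G)$. There are $O(m)$ roots and $M/m\le(\log N)^C$. Hoeffding's lemma therefore yields

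$$\mathbb E_we^{|U(f)|/\sigma}\le2\exp\big((\log N)^C\,\tau\,(1+E/M)/\sigma^2\big).\tag{5}$$

**Concentration of the posterior.** Let $L(f)=\sum_i\ell(y_i,f(x_i))$. Then $L(f)-L(f_0)$ has two parts. The first is a sum of KL divergences between label distributions, which lies between $cE$ and $CE$. The second is $\sum_i\langle\xi_i,g(f(x_i))-g(f_0(x_i))\rangle$. Applying (4) to each root bounds its absolute value by $C\sqrt{\log N}(\sqrt{mE}+m)$. Hence, uniformly over $\mathcal H_B$,

$$cE-Cm\log N\le L(f)-L(f_0)\le CE+Cm\log N .$$

The upper bound and the prior mass condition give $Ze^{L(f_0)}\ge e^{-CM\log N}$. The lower bound then gives $\int e^{cE}d\pi\le e^{CM\log N}$. By Jensen's inequality, $\int e^{cE/M}d\pi\le N^C$. Integrating (5) with $\sigma^2=(\log N)^{C'}\tau$, for a large enough $C'$, proves (a). ∎

## D Proofs of the lower bounds

### D.1 Preliminaries

Let $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. Both KL divergences are at least $1-\mathcal A^2$, and $\mathrm{TV}\ge1-\mathcal A$. Affinity is multiplicative over products and cannot decrease under marginalization. For joint laws of a pair $(\bar f,\beta)$, Cauchy–Schwarz gives

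$$\mathcal A(P,Q)^2\le\mathbb E_{\bar f\sim P}\,\mathcal A\big(P(\cdot\mid\bar f),Q(\cdot\mid\bar f)\big)^2.\tag{6}$$

**Lemma 5.** *Let $\gamma$ be standard normal or uniform on $[-1,1]$, and let $d\mu\propto e^{-V}d\gamma$. If $V'$ has constant sign and $|V'|\ge\theta$ on $[-1,1]$, then $\mathcal A(\mu,\gamma)\le\exp(-c\min\{1,\theta^2\})$.*

*Proof.* Let $h=\sqrt{d\mu/d\gamma}$. For $t\in[0,1]$ we have $|\log h(t)-\log h(t-1)|\ge\theta/2$. At least one of $h(t)$ and $h(t-1)$ therefore differs from $1$ by at least $c\min\{1,\theta\}$. Now use $1-\mathcal A=\frac12\int(h-1)^2d\gamma$. ∎

Fix a smooth function $0\le\psi\le1$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$.

**Lemma 6.** *There is $c_0>0$ with the following property. Given finitely many disjoint open balls with centres $z_l$ and radii $\rho_l\le1$, let $\psi_l=c_0\rho_l^\nu\,\psi((\cdot-z_l)/\rho_l)$. The Matérn process can be written as*
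$$f=\bar f+\sum_l\beta_l\psi_l,$$
*where the $\beta_l$ are i.i.d. standard normal and $\bar f$ is an independent centred GP.*

*Proof.* For integers $s\ge0$, disjointness of the supports gives

$$\Big\|\sum_lb_l\,\psi\big((\cdot-z_l)/\rho_l\big)\Big\|_{H^s(\mathbb R^d)}^2\le C_s\sum_lb_l^2\rho_l^{d-2s}.$$

Interpolation of weighted $\ell^2$ spaces and Sobolev spaces extends this to real $s\ge0$. The Matérn RKHS is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. For small $c_0$, the map $\beta\mapsto\sum_l\beta_l\psi_l$ is thus a contraction from $\ell^2$ into the RKHS. Its adjoint is also a contraction, so the Matérn kernel minus $\sum_l\psi_l\otimes\psi_l$ is positive semidefinite. Take this difference as the covariance of $\bar f$. ∎

Any measure with a density with respect to $\pi_0$ lifts to $(\bar f,\beta)$ by using the same density. Lifting leaves all divergences unchanged. Jensen's inequality also gives $\mathbb E\|\bar f\|_\infty\le\mathbb E\|f\|_\infty\le C$, with suprema over $[0,1]^d$.

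### D.2 Proof of Theorem 3

We may increase $M$ so that $M\ge N^{d/(2\nu+d)}\log N$. This preserves $M=o(N)$, the value of $\min\{1,NM^{-2\nu/d}\}$ for large $N$, and the divergence of $NM^{-2\nu/d}$ when it holds.

Choose $2M$ disjoint balls in $[0,1]^d$ with common radius $\rho\asymp M^{-1/d}$, and apply Lemma 6. Then $N\rho^d\to\infty$ and $v:=N\rho^{d+2\nu}\to0$. Under $\pi(\cdot\mid\bar f)$ the $\beta_l$ are independent. The density of $\beta_l$ with respect to the standard normal is proportional to $e^{-V_l}$, where

$$V_l(t)=\sum_{i:\ \psi_l(x_i)>0}\ell\big(y_i,\bar f(x_i)+t\psi_l(x_i)\big).$$

Call ball $l$ *informative* if $V_l'$ has constant sign and $|V_l'|\ge\eta\sqrt v$ on $[-1,1]$. This property depends only on $\bar f$ and the data. We claim that, for small $\eta=\eta(\delta)$ and large $N$, each ball is informative with probability at least $1-\delta^2/4$ under the model.

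To see this, choose $R\ge1$ so that the generating values satisfy $\|f\|_\infty\le R$ and $|\beta_l|\le R$, except with probability $\delta^2/16$. With probability tending to one, $\sum_i\psi_l(x_i)^2\asymp v$. Conditionally on such values and inputs,

$$V_l'(\beta_l)=\sum_i\ell'(y_i,f(x_i))\,\psi_l(x_i)$$

is a sum of independent centred variables. Its variance is of order $v$, and its Lyapunov ratio is $O((N\rho^d)^{-1/2})$. By the Berry–Esseen theorem, $|V_l'(\beta_l)|\le2\eta\sqrt v$ has probability at most $C_R\eta+o(1)$. Moreover,

$$\sup_{|t|\le R}|V_l''(t)|\le C_R\sum_i|T(y_i)|\,\psi_l(x_i)^2,$$

and the right side has mean $O(v)=o(\sqrt v)$. The claim follows.

By Markov's inequality, more than a quarter of the balls are uninformative with probability at most $\delta^2$. A second application shows that, with probability at least $1-\delta$ over the data, this event has posterior probability at most $\delta$.

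Fix such data and any $M$-point approximation $Q$. At least $M$ balls contain none of its points. Under $Q(\cdot\mid\bar f)$, the coefficients of these balls are i.i.d. standard normal. Outside an event of posterior probability at most $\delta$, at least $M/2$ of these balls are informative. Lemma 5 and (6) give

$$\mathcal A(\pi,Q)^2\le\delta+(1-\delta)\,e^{-c_\delta Mv}.$$

Since $Mv\asymp NM^{-2\nu/d}$ and $\delta\in(0,1)$ is arbitrary, both conclusions follow. ∎

### D.3 Proof of Proposition 1

Take $2M$ disjoint balls of radius $\rho\asymp M^{-1/d}$. Let $f=\sum_l\beta_l\rho^\alpha\psi((\cdot-z_l)/\rho)$, with the $\beta_l$ i.i.d. uniform on $[-1,1]$. Then $\|f\|_\alpha\le C$.

Divide the inputs as evenly as possible among the centres, and set every label to $1$. The posterior is a product over the balls, and each factor satisfies Lemma 5 with $\theta=c(N/M)\rho^\alpha$. An $M$-point approximation leaves at least $M$ coefficients with their joint prior law. Hence $\mathcal A(\pi,Q)\le\exp(-cM\min\{1,\theta^2\})$, which gives the claim. ∎

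### D.4 Proof of Theorem 4

By enlarging $S$, we may assume $M=\lfloor N^a\rfloor$ with $d/(2\nu)<a<a_*$. Note that $a_*<1$. Fix a small $\eta>0$ and a large $R$.

Partition $[0,1)^d$ into $H=h^{-d}\asymp N^{d/(2\nu+d)-\eta}$ cubes of side $h$, and put $v=Nh^{d+2\nu}\ge cN^\eta$. With probability tending to one, every cube has at least $cN/H$ inputs within distance $h/4$ of its centre. We distinguish two cases for $w$. All estimates below are uniform in $w$.

**Case 1: some cube has total weight at most $N^{1-\eta}/H$.** Apply Lemma 6 to the single ball inscribed in this cube, so that $f=\bar f+\beta\psi_1$. Given $\bar f$, the set $\{\beta:\|f\|_\infty\le R\}$ is an interval. On it, the negative log density of $\beta$ under $\pi$ has second derivative at least $c_Rv$.

By the Brascamp–Lieb inequality [1976], the conditional law restricted to this interval has variance at most $1/(c_Rv)$. There is therefore an interval $K(\bar f)$ of length $v^{-1/2}\log N$ with

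$$\pi\big(\beta\in K(\bar f)\big)\ge\pi(\|f\|_\infty\le R)-o(1).$$

Under $\pi_w$, the corresponding second derivative is everywhere at most $1+Ch^{2\nu}N^{1-\eta}/H\le CN^{-\eta}v$. Comparison with a Gaussian at the mode bounds the conditional density by $C\sqrt{N^{-\eta}v}$. Thus $\pi_w(\beta\in K(\bar f))\to0$, and

$$\mathrm{TV}(\pi,\pi_w)\ge1-\pi(\|f\|_\infty>R)-o(1).\tag{7}$$

**Case 2: every cube has total weight greater than $N^{1-\eta}/H$.** For $i\in S$, define

$$\rho_i=\tfrac12\min\Big\{M^{-1/d},\ \min_{j\in S\setminus\{i\}}|x_i-x_j|\Big\},\qquad\theta_i=w_i\rho_i^\nu .$$

We have $\Pr(\rho_i^{-d}>u)\le CM/u$. Truncating at $N^3$ and using Markov's inequality shows that $\sum_{i\in S}\rho_i^{-d}\le N^\eta M^2$ with probability tending to one.

On this event, at least half of the cubes contribute at most $2N^\eta M^2/H$ to the sum. In each of them, Cauchy–Schwarz and $2\nu\ge d$ give

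$$\sum\theta_i^2\ge\frac{(\sum w_i)^2}{\sum\rho_i^{-2\nu}}\ge\Theta:=\Big(\frac{N^{1-\eta}}H\Big)^2\Big(\frac H{2N^\eta M^2}\Big)^{2\nu/d},$$

where the sums run over the points of $S$ in the cube. The exponent of $N$ in $H\Theta$ is

$$2+\frac{2\nu-d}{2\nu+d}-\frac{4\nu a}d-O(\eta)=\frac{4\nu}d(a_*-a)-O(\eta),$$

which is positive for small $\eta$. Consequently,
$$\sum_{i\in S}\min\{1,\theta_i^2\}\ge\tfrac12H\min\{1,\Theta\}\to\infty .$$

Apply Lemma 6 to the disjoint balls with centres $x_i$ and radii $\rho_i$, for $i\in S$. These balls depend only on the inputs and $S$. Let $\tilde\pi$ be the product of the posterior law of $\bar f$ and the standard normal law of $\beta$.

The expectation of $\mathrm{KL}(\pi\|\tilde\pi)$ is the mutual information between $\beta$ and the labels, given $\bar f$, the inputs and $S$. This is at most the expected KL divergence from the label law at $f$ to that at $\bar f$. The logistic loss has $\ell''\le1/4$, so

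$$\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)\le\frac18\sum_{i=1}^N\mathbb E\big(f(x_i)-\bar f(x_i)\big)^2\le CNM^{-2\nu/d}\to0 .$$

Under $\pi_w(\cdot\mid\bar f)$ the $\beta_i$ are independent, with potentials $V_i(t)=w_i\,\ell(y_i,\bar f(x_i)+c_0\rho_i^\nu t)$. When $\|\bar f\|_\infty\le R$, these satisfy Lemma 5 with slopes $c_R\theta_i$. By (6),
$$\mathcal A(\tilde\pi,\pi_w)^2\le\pi(\|\bar f\|_\infty>R)+o(1).$$
Pinsker's inequality and the triangle inequality now give

$$\mathrm{TV}(\pi,\pi_w)\ge1-\sqrt{\pi(\|\bar f\|_\infty>R)}-o_{\Pr}(1).\tag{8}$$

The posterior probabilities in (7) and (8) do not depend on $w$, and each has expectation at most $C/R$. Letting $N\to\infty$ and then $R\to\infty$ proves the theorem. ∎
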